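# Regularization by adversarial training in neural networks: a cost per neuron for every attack norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, training against worst-case input perturbations prevents overfitting even when features far outnumber samples. We determine how much of this effect survives in a neural network with $p$ inputs, $k$ first-layer neurons and no penalty on the weights. The inputs are Gaussian with any covariance, the attack has radius $\delta$ in any norm, and $w$ is the expected norm of an input. Up to logarithmic factors, we show the following. (A) The $kp$ first-layer weights contribute to the test error no more than $k(1+w/\delta)^4$ parameters would, at every width. (B) For Euclidean attacks the exponent improves to $2$, which is optimal. (C) A two-layer network that robustly fits $n$ random labels at a constant $\ell_\infty$ radius needs about $n$ neurons. This is a law of robustness in a norm for which concentration of measure gives no gain from the dimension. The proof shows that the input dimension can be halved repeatedly, at a small cost in radius, without making the data harder to fit.

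## 1 Introduction

Adversarial training [5] was introduced as a defense, but it also changes how much noise a model can fit. For data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, it minimizes

$$R^{\rm adv}(f;\delta)=\frac1n\sum_{i=1}^n\max_{\|\Delta\|\le\delta}\big(y_i-f(x_i+\Delta)\big)^2. \tag{1}$$

Ribeiro, Zachariah, Bach and Schön [1] analyzed (1) for linear $f$. In the overparametrized case the solution interpolates when $\delta$ is small. For $\ell_\infty$ attacks it obeys a Lasso-type error bound once $\delta$ exceeds a multiple of $\|X^\top\varepsilon\|/\|\varepsilon\|_1$, where $X$ is the design matrix and $\varepsilon$ the noise. For Gaussian inputs and $\pm1$ noise, this ratio has mean

$$\delta_*=w/\sqrt n,\qquad w=\mathbb E\|x\|.$$

That paper ends by proposing to extend the theory to nonlinear models, and in particular to explain the link between robustness and regularization in neural networks.

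For a network, the maximum in (1) has no closed form. It also need not control any norm of the weights, since large neurons can cancel and only neighborhoods of the training points are constrained. In this paper we show that *adversarial training regularizes the first layer nonetheless, in every norm and at every width*. Our contributions are:

- **A.** We prove a *test error bound that is linear in the number of first-layer neurons*. The input dimension enters only through $w$ and logarithms (Section 4).
- **B.** For Euclidean attacks we obtain the *optimal cost per neuron*, $(w/\delta)^2$. For isotropic inputs in high dimension, two-layer networks stop interpolating at radius $\sqrt k\,\delta_*$, up to logarithms (Sections 4 and 5).
- **C.** We deduce a *law of robustness for $\ell_\infty$*, which is tight up to logarithms at constant radius (Section 5).
- **D.** We prove the *dimension-halving theorem* behind A and C. It holds for any finite family of bounded continuous losses (Section 6).

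## 2 Related work

**Adversarial training as a regularizer.** The linear theory of [1] has been extended to fast rates [3] and to Wasserstein ambiguity sets [4]. It covers kernel methods when the perturbation is moved to feature space [2], where the model is linear again. *We keep the perturbation in input space and train the features.*

**Generalization of robust networks.** Adversarial Rademacher bounds [12, 13] depend on weight norms and worsen as $\delta$ grows. Bounds based on robustness alone [14] involve covering numbers of the input space. Peng [15] analyzes (1) for shallow networks in fixed dimension, where limiting the width already limits the number of parameters. *In our bound the estimation term improves with $\delta$, and the number of parameters may far exceed $n$.*

**The law of robustness.** Bubeck, Li and Nagaraj [6] conjectured that a two-layer network needs about $n$ neurons to fit $n$ random labels smoothly. Bubeck and Sellke [7] proved this for polynomially bounded weights in the Euclidean norm. Later work treats unbounded weights [8], classifiers [9] and log-concave inputs [10].

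Bubeck and Sellke state their belief that a variant holds for $\ell_\infty$ [7, Section 1.1]. For $x\sim N(0,I_p)$, their argument bounds the $\ell_\infty$-Lipschitz constant below by about $\sqrt{n/(kp)}$. This says little once $kp\ge n$, and the parameter-counting bound of [11] for general norms has the same limitation. *To our knowledge, ours is the first $\ell_\infty$ law that forces a nearly linear number of neurons.*

**Proof techniques.** Reducing the dimension of margin classifiers by random projection goes back to Arriaga and Vempala [16]. That method preserves a given classifier, whereas we compare optimal values and let the network change. We use Gaussian interpolation of a soft maximum [17, 18] and Gordon's estimate for random subspaces [20]. The principle that small correlations are invisible to functions with suitably bounded second derivatives also underlies [19]. Our Euclidean result applies the concentration and union bound argument of [7] to successive parts of the spectrum.

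## 3 Background

Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_*$ is the dual of the attack norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Data.** The inputs $x_i\sim N(0,\Sigma)$ are i.i.d., with $\Sigma\ne0$ arbitrary, and $w=\mathbb E\|x_1\|$. The outputs are $y_i=f^*(x_i)+\varepsilon_i$. The target $f^*:\mathbb R^p\to[-1,1]$ is $K$-Lipschitz in the attack norm. The $\varepsilon_i\in[-1,1]$ are i.i.d., independent of the inputs, with mean $0$ and variance $\sigma^2$. We write

$$\hat\sigma^2=\frac1n\sum_i\varepsilon_i^2,\qquad \mathcal E(f)=\mathbb E_x\big(f(x)-f^*(x)\big)^2 .$$

For $\ell_2$ attacks, $w^2\le\operatorname{tr}\Sigma$. For $\ell_\infty$ attacks and unit-variance features, $w^2\le2\log(2p)$.

**Networks.** Fix $\Lambda\ge1$. The class $\mathcal F$ consists of the functions

$$f(x)=g_\theta(Wx),\qquad W\in\mathbb R^{k\times p},\quad\theta\in\Theta\subset[-\Lambda,\Lambda]^q,$$

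where each row $\beta$ of $W$ satisfies $w\|\beta\|_*\le\Lambda$. The rest of the network, $g_\theta:\mathbb R^k\to[-1,1]$, is any family satisfying

$$|g_\theta(z)-g_{\theta'}(z')|\le\Lambda(1+\|z\|_\infty)\|\theta-\theta'\|_\infty+\Lambda\|z-z'\|_\infty. \tag{2}$$

As in [7], these bounds serve only for discretization. They enter our results through

$$L=\log(np\Lambda).$$

**Two-layer networks.** Here $g_\theta(z)=\sum_j a_j\phi(z_j+b_j)$, clipped to $[-1,1]$, with $\phi$ a fixed Lipschitz activation. Then $q=2k$, and polynomially bounded weights give a polynomial $\Lambda$.

## 4 Adversarial training of overparametrized networks

Our main result compares the adversarial training error with the test error, uniformly over the class.

**Theorem 1.** *For every norm, every $\Sigma$ and every $\delta>0$,*

$$\mathbb E\sup_{f\in\mathcal F}\Big[\hat\sigma^2+\tfrac12\mathcal E(f)-\Big(\sqrt{R^{\rm adv}(f;\delta)}+K\delta\Big)^2\Big]_+\le\frac Dn, \tag{3}$$

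*where*

$$D=C\big[qL+k(1+w/\delta)^4L^{10}\big].$$

**Theorem 2.** *If the attack norm comes from an inner product, then (3) also holds with*

$$D=C\big[qL+k(1+w/\delta)^2L^{4}\big].$$

Both are proved in Appendix A. Counting parameters would give $D$ of order $(q+kp)L$. The theorems replace $p$ by a power of $w/\delta$.

**Corollary 1 (Prediction error).** *Let $f^*\in\mathcal F$. Let $\hat f\in\mathcal F$ be any estimator with $R^{\rm adv}(\hat f;\delta)\le R^{\rm adv}(f^*;\delta)$, for example a minimizer of (1). Then*

$$\mathbb E\,\mathcal E(\hat f)\le 8K\delta(\sigma+K\delta)+\frac{2D}n .$$

*Proof.* Minkowski's inequality gives $\sqrt{R^{\rm adv}(f^*;\delta)}\le\hat\sigma+K\delta$. At $f=\hat f$, the bracket in (3) is therefore at least $\frac12\mathcal E(\hat f)-4K\delta(\hat\sigma+K\delta)$. Take expectations and use $\mathbb E\hat\sigma\le\sigma$. ∎

The first term has the form of the linear bound in [1, Theorem 2], with $K$ in place of $\|\beta^*\|_1$. Suppose $Kw=O(1)$ and $k\le n$. The radius $\delta=w(k/n)^{1/5}$ then gives error $\tilde O\big((k/n)^{1/5}+q/n\big)$, where $\tilde O$ hides powers of $L$. For Euclidean attacks, $1/5$ becomes $1/3$. Neither radius requires knowing $\sigma$.

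**Remark 1.** A two-layer network is thus consistent, with a suitable radius and no other regularization, up to width $n/\mathrm{polylog}$. It then has almost $np$ parameters. Trained parameters after the first layer are counted in full, while frozen ones affect only $\Lambda$.

## 5 Relation to interpolation and the law of robustness

We now take $f^*=0$ and independent uniform labels $y_i\in\{-1,1\}$.

**Corollary 2 (Law of robustness for every norm).** *The probability that some $f\in\mathcal F$ has $R^{\rm adv}(f;\delta)\le\frac12$ is at most $2D/n$.*

*In particular, consider two-layer networks with $kL^{10}\le cn$. With probability at least $0.99$, every such network that interpolates the labels has Lipschitz constant, in the attack norm, at least*

$$\frac{c}{wL^{5/2}}\Big(\frac nk\Big)^{1/4}.$$

*Proof.* Here $\hat\sigma=1$ and $K=0$, so the first claim follows from (3) by Markov's inequality. For the second, take $\delta=Cw(kL^{10}/n)^{1/4}$, so that $D\le n/200$. An interpolator with Lipschitz constant $K_f$ has $R^{\rm adv}(f;\delta)\le K_f^2\delta^2$. ∎

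The next result goes in the other direction. Assigning a few neurons to each group of points is a device also used in [6].

**Proposition 1.** *Let $X\in\mathbb R^{n\times p}$ have full row rank, and set $\rho=\min_{|\alpha|=1}\|X^\top\alpha\|$. For any labels in $\{-1,1\}$, some two-layer ReLU network with $k$ neurons satisfies*

$$R^{\rm adv}(f;\delta)=1-\frac Nn,\qquad N=\min\Big\{n,\Big\lfloor\frac k4\Big\rfloor\Big\lfloor\frac{\rho^2}{9\delta^2}\Big\rfloor\Big\}.$$

*Its first-layer rows have dual norm at most $\sqrt n/\rho$, and its other parameters are at most $3$ in absolute value.*

*Proof.* Divide $N$ of the samples into at most $\lfloor k/4\rfloor$ groups, each of size at most $\rho^2/(9\delta^2)$. For group $j$, let $t_j\in\mathbb R^n$ equal the labels on that group and zero elsewhere. By duality,

$$\min_{X\beta=t_j}\|\beta\|_*=\max_{\|X^\top\alpha\|\le1}\alpha^\top t_j\le\frac{|t_j|}\rho\le\frac1{3\delta}.$$

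Let $\beta_j$ be a minimizer. An attack changes $\beta_j^\top x_i$ by at most $1/3$. The function

$$\psi(z)=3\big[(z-\tfrac13)_+-(z-\tfrac23)_+-(-z-\tfrac13)_++(-z-\tfrac23)_+\big]$$

equals $0$ for $|z|\le1/3$ and $\operatorname{sign}z$ for $|z|\ge2/3$. Hence $\sum_j\psi(\beta_j^\top x)$ equals $y_i$ on the balls around the $N$ chosen points and vanishes on the other balls. ∎

Let $\Sigma=I_p$ and $p\ge16n$. With probability at least $1-e^{-p/32}$, the smallest singular value of $X$ is at least $\sqrt p/2$ [24]. Then $\rho\ge w/2$ for $\ell_2$ and $\rho\ge1/2$ for $\ell_\infty$, so the weights above are polynomially bounded. This gives two matching statements.

- **$\ell_2$ attacks.** Let $4\le k\le cn/L^4$. Zero adversarial loss is attainable for $\delta\le c\sqrt k\,\delta_*$. For $\delta\ge CL^2\sqrt k\,\delta_*$, the loss exceeds $1/2$ with probability at least $0.99$.
- **$\ell_\infty$ attacks.** Let $\delta\le1/6$. Then $4n$ neurons suffice for zero adversarial loss, and $cn\delta^4/L^{12}$ are needed to reach loss $1/2$ with probability $1/2$.

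**Remark 2.** For general norms, the optimal exponent of $w/\delta$ in Theorem 1 lies between $2$ and $4$. We have not determined it.

## 6 Dimension halving for general loss functions

For a seminorm $\|\cdot\|$ and a function $h$, write $h^{[r]}(x)=\sup_{\|\zeta\|\le r}h(x+\zeta)$. From here on, $\xi,\xi_i$ and $a,a_i$ denote independent standard Gaussian vectors. In the next theorem, the former lie in $\mathbb R^{2m}$ and the latter in $\mathbb R^m$. A maximum over the empty set is $0$.

**Theorem 3.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^{2m}$ with $\mathbb E\|\xi\|\le1$. Suppose that*

$$0<\tau\le1,\qquad\tau^4m\ge C\log n,\qquad r':=r-\tau(3+2\log n)\ge0.$$

*Let $h_i^f:\mathbb R^{2m}\to[0,1]$ be continuous, for $i\le n$ and $f$ in a finite set $\mathcal N$ with $|\mathcal N|\le e^H$. Let $G$ be a $2m\times m$ standard Gaussian matrix, and put*

$$T=\sqrt{\frac{1+\tau^2/6}m}\;G.$$

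*There is a subset $\mathcal N_G\subset\mathcal N$, with $\mathbb P(f\notin\mathcal N_G)\le1/n$ for each $f$, such that for every value of $G$ and all real numbers $c_f$,*

$$\mathbb E_\xi\max_{f\in\mathcal N_G}\Big[c_f-\sum_i(h_i^f)^{[r]}(\xi_i)\Big]_+\le\mathbb E_a\max_{f\in\mathcal N_G}\Big[c_f-\sum_i(h_i^f)^{[r']}(Ta_i)\Big]_++\frac{C(H+1)}{\tau^4m}+2 .$$

Points in a random subspace of half the dimension are thus almost as easy to fit as the original points. For networks on $\mathbb R^{2m}$, the first layer contributes about $km$ to $H$. The factor $m$ cancels, so each halving costs about $k/\tau^4$. A network restricted to a subspace is again a network with $k$ first-layer neurons. We can therefore iterate until the dimension is about $\tau^{-4}$, and then count parameters.

**Why the comparison works.** The proof, in Appendix B, moves the input covariance continuously from $I$ to $TT^\top$. The derivative of a soft maximum along this path has two terms.

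The first involves the Hessian of one function at a time. It can be large for a function tailored to $G$, but we may discard such functions, because the maximizer at the start of the path is independent of $G$.

The second involves differences of gradients of two functions, and such a pair may well be tailored to $G$. However, robustness confines these gradients to a multiple of the dual ball. On that ball, $TT^\top$ nearly dominates $I$, uniformly.

## 7 Conclusion

Adversarial training alone makes the statistical cost of a first layer proportional to its number of neurons, for every attack norm and every Gaussian input distribution. This carries the regularization effect found in [1] over to neural networks, and it gives a law of robustness for $\ell_\infty$.

The optimal exponent for non-Euclidean attacks remains open, as does the extension to non-Gaussian inputs. Our results are statistical: they do not say that gradient methods reach a small value of (1).

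# Appendix

For a seminorm on $\mathbb R^m$, let

$$V=\{v: v^\top\zeta\le\|\zeta\|\text{ for all }\zeta\}$$

be its dual ball. It is compact, convex and symmetric, and $\|\zeta\|=\max_{v\in V}v^\top\zeta$. Since $\mathbb E|v^\top\xi|=\sqrt{2/\pi}\,|v|$,

$$\mathbb E\|\xi\|\le\omega\quad\Longrightarrow\quad |v|\le\omega\sqrt{\pi/2}\ \text{ on }V,\qquad\|\zeta\|\le\omega\sqrt{\pi/2}\,|\zeta|. \tag{S.1}$$

We use Gaussian concentration freely: a $b$-Lipschitz function of $\xi$ has variance at most $b^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$. Suprema over networks are measurable by continuity in $(\theta,W)$.

## A Adversarial training of overparametrized networks

### A.1 Normalization

Fix a seminorm on $\mathbb R^m$ and a continuous target $f^*:\mathbb R^m\to[-1,1]$. Let $\mathcal F(\|\cdot\|)$ be the set of networks $g_\theta(W\cdot)$ whose rows lie in $4\Lambda V$. For every linear map $T$ into $\mathbb R^m$,

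$$f\in\mathcal F(\|\cdot\|)\quad\Longrightarrow\quad f\circ T\in\mathcal F(\|T\cdot\|). \tag{S.2}$$

With $u=f-f^*$, define

$$A_\kappa(f)=\frac n2\,\mathbb E\sup_{|\log s|\le\kappa}u(s\xi)^2,\qquad B_r(f)=\sum_{i=1}^n\Big[\sup_{\|\zeta\|\le r}\big(\varepsilon_i-u(\xi_i+\zeta)\big)^2-\varepsilon_i^2\Big].$$

Since $A_\kappa\le2n$ and $B_r\ge-n$, we always have $A_\kappa-B_r\le3n$. Discarding an event of probability $O(1/n)$ therefore changes the expectations below by $O(1)$. Set

$$\Psi_m(\omega,r,\kappa)=\sup\ \mathbb E\sup_{f\in\mathcal F(\|\cdot\|)}[A_\kappa(f)-B_r(f)]_+,$$

where the outer supremum is over all such targets and all seminorms on $\mathbb R^m$ with $\mathbb E\|\xi\|\le\omega$.

To connect this with (3), write $x_i=\Sigma^{1/2}\xi_i$. Use the seminorm $\zeta\mapsto\|\Sigma^{1/2}\zeta\|/(4w)$ and the radius $r_0=\frac14\min(1,\delta/w)$. Each $\zeta$ in this ball gives an admissible attack $\Delta=\Sigma^{1/2}\zeta$, and the rows of $W\Sigma^{1/2}$ lie in $4\Lambda V$. For an admissible attack,

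$$|\varepsilon_i-(f-f^*)(x_i+\Delta)|\le|y_i-f(x_i+\Delta)|+K\delta .$$

Minkowski's inequality then gives $B_{r_0}(f)/n\le(\sqrt{R^{\rm adv}(f;\delta)}+K\delta)^2-\hat\sigma^2$. We may also add coordinates that every function ignores. Hence, for every $m\ge p$,

$$\text{left side of (3)}\le\frac1n\Psi_m(1/4,r_0,0). \tag{S.3}$$

### A.2 Discretization and the bound in low dimension

**Lemma 1.** *Let $\mathbb E\|\xi\|\le1$, $r\le1$ and $\kappa\le1/2$. There is a set $\mathcal N\subset\mathcal F(\|\cdot\|)$, independent of the data, with $\log|\mathcal N|\le H_m:=C(q+km)L$ and*

$$\mathbb E\sup_{f\in\mathcal F(\|\cdot\|)}[A_\kappa(f)-B_r(f)]_+\le\mathbb E\max_{f\in\mathcal N}[A_\kappa(f)-B_r(f)]_++C .$$

*Proof.* Let $\eta=c/(\Lambda^2n^3)$. By comparing volumes in the span of $V$, at most $(3/\eta)^m$ translates of $\eta V$ centered in $V$ cover $V$. Round each row of $W$ using this cover, scaled by $4\Lambda$. Round $\theta$ to an $\eta$-net of $\Theta$. The resulting set has the stated size.

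By (2), rounding changes $f$ by at most $1/n$ on $\{\|x\|\le2n^2\}$. Markov's inequality gives $\mathbb P(\|\xi\|>n^2)\le n^{-2}$. So $A_\kappa$ changes by $O(1)$, and so does $B_r$ outside an event of probability $1/n$. ∎

**Lemma 2.** *If $8\kappa\sqrt{\log n}\le r\le1$, then $\Psi_m(1,r,\kappa)\le CH_m$.*

*Proof.* Fix $f\in\mathcal N$, and put

$$\bar u(\xi)=\sup_{|\log s|\le\kappa}|u(s\xi)|,\qquad Z_i=\sup_{|\log s|\le\kappa}\big[u(s\xi_i)^2-2\varepsilon_iu(s\xi_i)\big].$$

With probability at least $1-1/n$, all $i$ satisfy $\|\xi_i\|\le4\sqrt{\log n}$. On that event $\|(s-1)\xi_i\|\le2\kappa\|\xi_i\|\le r$, so $B_r(f)\ge\sum_iZ_i$.

The noise is centered, so $\mathbb E[Z_i\mid\xi_i]\ge\bar u(\xi_i)^2$. Also $|Z_i|\le4\bar u(\xi_i)\le8$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\mathbb Ee^{-Z_i/32}\le1-\frac{\mathbb E\bar u^2}{32}+\frac{16\,\mathbb E\bar u^2}{32^2}\le e^{-\mathbb E\bar u^2/64}.$$

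Thus $\mathbb E\exp\big((A_\kappa(f)-\sum_iZ_i)/32\big)\le1$. Jensen's inequality gives

$$\mathbb E\max_{f\in\mathcal N}\Big[A_\kappa(f)-\sum_iZ_i\Big]_+\le32\log(1+|\mathcal N|),$$

and Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 1

**One halving.** Let $\omega\le1$, $r\le1$ and $\kappa\le1/2$, and let $\tau,m,r'$ be as in Theorem 3. We claim that

$$\Psi_{2m}(\omega,r,\kappa)\le\Psi_m\big((1+\tau^2)\omega,\ r',\ \kappa+\tau^2\big)+\frac{CH_{2m}}{\tau^4m}+C. \tag{S.4}$$

Fix a seminorm and a target on $\mathbb R^{2m}$, and take $\mathcal N$ from Lemma 1. Condition on the noise and set $h_i^f=(\varepsilon_i-u)^2/9$. Let $T$ and $\mathcal N_G$ be as in Theorem 3. We need two facts about $T$.

First, the function $G\mapsto\mathbb E_a\|Ta\|$ has mean at most $(1+\tau^2/12)\omega$. By (S.1), it is $C\omega/\sqrt m$-Lipschitz in the Frobenius norm. The event

$$\mathcal G=\{\mathbb E_a\|Ta\|\le(1+\tau^2)\omega\}$$

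therefore has probability at least $1-e^{-c\tau^4m}\ge1-1/n$.

Second, $Ta=\varrho z$, where $z=Ga/|a|$ is standard Gaussian and independent of $\varrho=|a|\sqrt{(1+\tau^2/6)/m}$. Moreover, $\mathbb P(|\log\varrho|>\tau^2)\le2e^{-c\tau^4m}\le1/(2n)$. Let $A^G(f)=A_{\kappa+\tau^2}(f\circ T)$, computed with the target $f^*\circ T$. When $|\log\varrho|\le\tau^2$, the enlarged range of $s$ absorbs the factor $\varrho$. Hence

$$\mathbb E_GA^G(f)\ge A_\kappa(f)-1.$$

Let $\bar f$ maximize $A_\kappa-B_r$ over $\mathcal N$. It depends on the $\xi_i$ and the noise, but not on $G$. So $\mathbb P_G(\bar f\notin\mathcal N_G)\le1/n$, and Jensen's inequality gives

$$\begin{aligned}[A_\kappa(\bar f)-B_r(\bar f)]_+&\le\mathbb E_G[A^G(\bar f)-B_r(\bar f)]_++1\\&\le\mathbb E_G\Big(\mathbf 1_{\mathcal G}\max_{f\in\mathcal N_G}[A^G(f)-B_r(f)]_+\Big)+7.\end{aligned} \tag{S.5}$$

Take expectations over the $\xi_i$. For each $G$, apply Theorem 3 with $c_f=(A^G(f)+\sum_i\varepsilon_i^2)/9$.

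On the resulting right side, restrict the attacks to the range of $T$ and enlarge $\mathcal N_G$ to the whole class. Both changes can only increase it. By (S.2), its expectation over the noise is then, for $G\in\mathcal G$, at most the right side of (S.4). This proves the claim.

**Iteration.** Set

$$J=\lceil\log_2p\rceil\le3L,\qquad\tau=\frac{r_0}{30L^2},\qquad m_0=\lceil C\tau^{-4}\log n\rceil.$$

Start from (S.3) in dimension $2^Jm_0$ and apply (S.4) $J$ times. The radius decreases in total by $J\tau(3+2\log n)\le15L^2\tau=r_0/2$. Throughout, $\omega\le\frac14(1+\tau^2)^J\le1$ and $\kappa\le J\tau^2$.

Since $8J\tau^2\sqrt{\log n}\le r_0/2$, Lemma 2 applies in dimension $m_0$. Therefore

$$\Psi_{2^Jm_0}(1/4,r_0,0)\le C(q+km_0)L+C\sum_{j=0}^{J-1}\Big(\frac{qL}{\tau^42^jm_0}+\frac{kL}{\tau^4}\Big)\le C\Big(qL+\frac{kL^{10}}{r_0^4}\Big).$$

Finally, $1/r_0\le4(1+w/\delta)$. ∎

### A.4 Proof of Theorem 2

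We use the inequality $\mathbb P(\xi\in S)\,\mathbb P(\operatorname{dist}_2(\xi,S)\ge t)\le e^{-t^2/4}$, valid for Borel sets $S$ [22]. It implies that for every bounded Borel function $\varphi$ and independent standard Gaussian vectors $z,\xi$,

$$\mathbb P\Big(\varphi(z)>\sup_{|\zeta|\le t}\varphi(\xi+\zeta)\Big)\le2e^{-t^2/8}. \tag{S.6}$$

Indeed, choose $b$ with $\mathbb P(\varphi(z)>b)\le e^{-t^2/8}\le\mathbb P(\varphi(z)\ge b)$. The event in (S.6) requires either $\varphi(z)>b$ or $\operatorname{dist}_2(\xi,\{\varphi\ge b\})\ge t$. Each has probability at most $e^{-t^2/8}$.

Keep $J$ as above, but now set $\tau=r_0/(3L)$ and $m_0=\lceil C\tau^{-2}\log n\rceil$. After a rotation, the normalized seminorm on $\mathbb R^{2^Jm_0}$ is $\|\zeta\|^2=\sum_j\mu_j\zeta_j^2$, with $\mu_j$ nonincreasing. By (S.1), $\sum_j\mu_j=\mathbb E\|\xi\|^2\le(1+\pi/2)/16\le1$. Hence $\mu_j\le1/j$.

We halve the dimension by freezing coordinates. Draw one standard Gaussian vector $z$, independent of the data. For $x\in\mathbb R^m$, let $f_m(x)=f(x,z_{>m})$, and restrict the target in the same way. Define

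$$\Psi'_m(r)=\mathbb E\sup_f[A_0(f_m)-B_r(f_m)]_+,$$

where the expectation includes $z$.

Outside an event of probability $n^{-2}$, the frozen coordinates contribute a vector $W(0,z_{>m})\in[-4\Lambda n^2,4\Lambda n^2]^k$. Discretize this vector too, and keep one network from each nonempty cell. Then Lemmas 1 and 2 hold for the functions $f_m$, conditionally on $z_{>m}$.

Condition on $z_{>2m}$ and the noise, and let $\mathcal N$ be the net in dimension $2m$. Write $\xi_i=(\xi_i',\xi_i'')\in\mathbb R^m\times\mathbb R^m$ and $z''=(z_{m+1},\dots,z_{2m})$. For $f\in\mathcal N$, let

$$\varphi_i^f(v)=\sup_{\|(\zeta,0)\|\le r-\tau}\big(\varepsilon_i-u(\xi_i'+\zeta,v)\big)^2 .$$

Let $I_i^f$ be the indicator of the event $\varphi_i^f(z'')>\sup_{|\zeta|\le\tau\sqrt m}\varphi_i^f(\xi_i''+\zeta)$. Since $\|(0,\zeta)\|\le|\zeta|/\sqrt m$,

$$B_r(f)\ge B_{r-\tau}\big(f(\cdot,z'')\big)-9\sum_iI_i^f. \tag{S.7}$$

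Put $\lambda=\tau^2m/16$. By (S.6), $\mathbb Ee^{\lambda I_i^f}-1\le2e^{-\lambda}$. Call $f$ good for $z''$ if

$$\sum_i\big(\mathbb E[e^{\lambda I_i^f}\mid z'']-1\big)\le1 .$$

Each $f$ fails to be good with probability at most $2ne^{-\lambda}\le1/n$. Given $z''$, the indicators are independent across $i$, so

$$\mathbb E\Big[\max_{f\text{ good}}\sum_iI_i^f\ \Big|\ z''\Big]\le\frac{H_{2m}+1}\lambda .$$

Also $A_0(f)=\mathbb E_{z''}A_0(f(\cdot,z''))$. Repeat the argument for (S.5) with $z''$ in place of $G$, and then use (S.7). This gives

$$\Psi'_{2m}(r)\le\Psi'_m(r-\tau)+\frac{CH_{2m}}{\tau^2m}+C .$$

Since $J\tau\le r_0$, we can iterate $J$ times and finish with Lemma 2, taking $\kappa=0$. The total is at most $C(qL+kL^4/r_0^2)$. ∎

## B Dimension halving for general loss functions

We prove Theorem 3. Write $\alpha=\tau^2/6$, $\Gamma=TT^\top-I$ and $\lambda=c_0\tau^4m$, where $c_0$ is a sufficiently small absolute constant.

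### B.1 A smooth loss between two adversarial losses

Fix $h=h_i^f$. For $s\in[0,1]$, let $d_s(x)$ be the seminorm distance from $x$ to $\{h>s\}$, truncated at $r$. It is $1$-Lipschitz in the seminorm, so $\nabla d_s\in V$ almost everywhere. Its smoothing $\tilde d_s(x)=\mathbb Ed_s(x+\tau\xi)$ satisfies

$$|\tilde d_s-d_s|\le\tau,\qquad\nabla\tilde d_s\in V,\qquad\tau\nabla^2\tilde d_s(x)=\mathbb E\big[\nabla d_s(x+\tau\xi)\,\xi^\top\big].$$

The last matrix has three properties:

- Its trace is at most $\mathbb E\|\xi\|\le1$ in absolute value.
- Its Frobenius norm is at most $\sqrt{\pi/2}$, by Bessel's inequality and (S.1).
- Its quadratic form at any $z$ is at most $\|z\|\,|z|$ in absolute value.

Let $\chi(y)=1/(1+e^y)$, so that $\chi'<0$ and $|\chi''|\le|\chi'|\le1/4$. For $t\in[0,1]$, put $r_t=r-\tau(1+\log n+t)$ and

$$\Phi_t(x)=\int_0^1\chi\Big(\frac{\tilde d_s(x)-r_t}\tau\Big)ds,\qquad\nu_t(x)=\int_0^1\Big|\chi'\Big(\frac{\tilde d_s(x)-r_t}\tau\Big)\Big|\,ds\in(0,\tfrac14].$$

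If $s\ge h^{[r]}(x)$, then $d_s(x)=r$, and the argument of $\chi$ at $t=0$ is at least $\log n$. If $s<h^{[r']}(x)$, then $d_s(x)\le r'$, and the argument at $t=1$ is at most $-\log n$. Consequently,

$$\Phi_0\le h^{[r]}+\frac1n,\qquad\Phi_1\ge h^{[r']}-\frac1n. \tag{S.8}$$

Differentiating under the integral gives

$$\partial_t\Phi_t=-\nu_t,\qquad\nabla\Phi_t\in\frac{\nu_t}\tau V,\qquad\nabla^2\Phi_t=\frac{\nu_t}{\tau^2}M_t, \tag{S.9}$$

where

$$M_t=\frac1{\nu_t}\int_0^1\big(\chi'\,\tau\nabla^2\tilde d_s+\chi''\,\nabla\tilde d_s\nabla\tilde d_s^\top\big)\,ds .$$

The three properties above and (S.1) imply that, at every point,

$$|\operatorname{tr}M_t|\le3,\qquad\|M_t\|_F\le3,\qquad|z^\top M_tz|\le3\|z\|\,|z|. \tag{S.10}$$

None of these functions depends on $G$.

### B.2 A uniform bound on the dual ball

The matrix deviation inequality [21], which extends Gordon's estimate [20], states the following. For a bounded symmetric set $S\subset\mathbb R^{2m}$ and $\eta>0$, with probability at least $1-2e^{-\eta^2}$,

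$$\sup_{v\in S}\big||G^\top v|-\sqrt m\,|v|\big|\le C_1\Big(\mathbb E\sup_{v\in S}v^\top\xi+\eta\sup_{v\in S}|v|\Big),$$

where $C_1$ is an absolute constant.

Apply it with $R=16C_1/(\alpha\sqrt m)$, $S=\{v\in V:|v|\le R\}$ and $\eta=1/R$. The right side is then at most $2C_1$. For $v\in V$ with $|v|>R$, use the bound at $Rv/|v|\in S$. With probability at least $1-2e^{-c\tau^4m}$, we obtain

$$(1-\alpha/8)|v|\le\frac{|G^\top v|+2C_1}{\sqrt m}\qquad\text{for all }v\in V.$$

Square this, using $(x+y)^2\le(1+\alpha/2)x^2+(1+2/\alpha)y^2$ and $1+\alpha/2\le(1+\alpha)(1-\alpha/8)^2$. The result is

$$v^\top\Gamma v\ge-\frac{C_2}{\alpha m}\qquad\text{for all }v\in V, \tag{S.11}$$

for an absolute constant $C_2$.

### B.3 A bound for one function at a time

Fix $f,i,t$, and define

$$x(t)=\sqrt{1-t}\,\xi+\sqrt t\,Ta,\qquad Y=\operatorname{tr}\Big[M_t(x(t))\Big(\frac{GG^\top}m-I\Big)\Big].$$

In this subsection $G$ is random. Complete $a/|a|$ to an orthonormal basis of $\mathbb R^m$, and let $z_1,\dots,z_m$ be the images of this basis under $G$. These are independent standard Gaussian vectors, independent of $(a,\xi)$, and $GG^\top=\sum_lz_lz_l^\top$.

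The matrix $M=M_t(x(t))$ depends only on $(a,\xi,z_1)$, and

$$mY=\big(z_1^\top Mz_1-\operatorname{tr}M\big)+\sum_{l=2}^m\big(z_l^\top Mz_l-\operatorname{tr}M\big).$$

Let $\eta\ge1$. By (S.10) and Gaussian concentration of $\|z_1\|$ and $|z_1|$, the first term is at most $C\sqrt\eta(\sqrt m+\sqrt\eta)$ in absolute value, except with probability $2e^{-\eta}$.

For the sum we use the Hanson–Wright inequality [23]. For a fixed symmetric matrix $Q$, it gives

$$|\xi^\top Q\xi-\operatorname{tr}Q|\le C\big(\|Q\|_F\sqrt\eta+\|Q\|_{\rm op}\,\eta\big)$$

except with probability $2e^{-\eta}$. Apply it, conditionally on $(a,\xi,z_1)$, to the block diagonal matrix with $m-1$ copies of $M$. This bounds the sum by $C(\sqrt{m\eta}+\eta)$. Combining the two estimates,

$$\mathbb P(|Y|>y)\le4\exp\big(-cm\min(y^2,y)\big)\qquad(y>0).$$

Define

$$b_{i,t}^f=\big[\,|Y|/\tau^2-\tfrac12\big]_+ .$$

Given $G$, this is a function of $x(t)$. At $y=\tau^2(s+\frac12)$ with $s\ge0$, we have $\min(y^2,y)\ge\tau^4(s+\frac12)/2$. For $c_0$ small enough, it follows that $\mathbb P(b_{i,t}^f>s)\le4e^{-2\lambda(s+1/2)}$. Integrating this tail gives

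$$\mathbb Ee^{\lambda b_{i,t}^f}-1\le4e^{-\lambda}.$$

If (S.11) fails, set $\mathcal N_G=\emptyset$. Otherwise, let $\mathcal N_G$ consist of those $f$ with

$$\sum_{i=1}^n\int_0^1\Big(\mathbb E\big[e^{\lambda b_{i,t}^f}\mid G\big]-1\Big)dt\le1. \tag{S.12}$$

By Markov's inequality and the assumption $\tau^4m\ge C\log n$,

$$\mathbb P(f\notin\mathcal N_G)\le2e^{-c\tau^4m}+4ne^{-\lambda}\le\frac1n .$$

### B.4 Interpolation

Fix $G$ with $\mathcal N_G\ne\emptyset$, since otherwise there is nothing to prove. Give each sample its own time $t_i\in[0,1]$, and let $x_i=\sqrt{1-t_i}\,\xi_i+\sqrt{t_i}\,Ta_i$. Its covariance is $I+t_i\Gamma$. Define

$$F(t_1,\dots,t_n)=\frac1\lambda\,\mathbb E\log\Big(1+\sum_{f\in\mathcal N_G}\exp\Big\{\lambda\Big(c_f-\sum_i\Phi^f_{i,t_i}(x_i)\Big)\Big\}\Big).$$

Treat the term $1$ as an extra index for which $c_f$, $\Phi$, $\nu$, $M$ and $b$ all vanish. Let $\langle\cdot\rangle$ denote the average over indices, with weights proportional to the terms inside the logarithm. For a pair of indices $f,f'$, it denotes the average under the product weights.

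Gaussian integration by parts gives $\frac d{dt}\mathbb E\psi(x(t))=\frac12\mathbb E\operatorname{tr}[\Gamma\,\nabla^2\psi(x(t))]$ for smooth $\psi$ with bounded first and second derivatives. Together with (S.9), this yields

$$\partial_{t_i}F=\mathbb E\Big\langle\nu_i^f\Big(1-\frac{\operatorname{tr}(M_i^f\Gamma)}{2\tau^2}\Big)\Big\rangle+\frac\lambda4\,\mathbb E\Big\langle(\nabla\Phi_i^f-\nabla\Phi_i^{f'})^\top\Gamma\,(\nabla\Phi_i^f-\nabla\Phi_i^{f'})\Big\rangle,$$

where all functions are evaluated at $(t_i,x_i)$.

In the second term, the difference of gradients lies in $\tau^{-1}(\nu_i^f+\nu_i^{f'})V$. Also $(\nu_i^f+\nu_i^{f'})^2\le(\nu_i^f+\nu_i^{f'})/2$. By (S.11), this term is at least

$$-\frac{C_2\lambda}{4\alpha\tau^2m}\,\mathbb E\langle\nu_i^f\rangle\ge-\frac14\mathbb E\langle\nu_i^f\rangle,$$

provided $c_0\le1/(6C_2)$.

In the first term, (S.10) gives

$$\operatorname{tr}(M\Gamma)=\alpha\operatorname{tr}M+(1+\alpha)Y\le\frac{\tau^2}2+2|Y| .$$

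Adding the two bounds,

$$\partial_{t_i}F\ge\mathbb E\Big\langle\nu_i^f\Big(\frac12-\frac{|Y_i^f|}{\tau^2}\Big)\Big\rangle\ge-\mathbb E\big\langle b_{i,t_i}^f(x_i)\big\rangle. \tag{S.13}$$

Condition (S.12) controls only an average over time, so we start the samples at random times. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For $\vartheta\in[0,2]$, let $t_i$ be $\vartheta-U_i$ clipped to $[0,1]$. This path runs from $(0,\dots,0)$ to $(1,\dots,1)$. Put

$$S_f(\vartheta)=\sum_i\mathbf 1\{0<\vartheta-U_i<1\}\,b_{i,t_i}^f(x_i).$$

For fixed $f$ and $\vartheta$, the summands are independent, and $\vartheta-U_i$ has density at most $1$. By (S.12), $\mathbb Ee^{\lambda S_f(\vartheta)}\le e$ for every $f\in\mathcal N_G$. Jensen's inequality then gives $\mathbb E\max_fS_f(\vartheta)\le(H+1)/\lambda$. Integrating (S.13) along the path and averaging over the $U_i$,

$$F(1,\dots,1)-F(0,\dots,0)\ge-\int_0^2\mathbb E\max_{f\in\mathcal N_G}S_f(\vartheta)\,d\vartheta\ge-\frac{2(H+1)}\lambda .$$

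It remains to identify the endpoints. The soft maximum is at least the maximum, and exceeds it by at most $\lambda^{-1}\log(1+e^H)\le(H+1)/\lambda$. By (S.8),

$$\begin{aligned}F(0,\dots,0)&\ge\mathbb E_\xi\max_{f\in\mathcal N_G}\Big[c_f-\sum_i(h_i^f)^{[r]}(\xi_i)\Big]_+-1,\\F(1,\dots,1)&\le\mathbb E_a\max_{f\in\mathcal N_G}\Big[c_f-\sum_i(h_i^f)^{[r']}(Ta_i)\Big]_++1+\frac{H+1}\lambda .\end{aligned}$$

The last three inequalities prove Theorem 3, with additive error $3(H+1)/\lambda+2$. ∎
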